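\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\id}[1]{\mathbb{I}(#1)}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\BV}{\mathrm{BV}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Sample Complexity of Estimating the Bayes Optimal\\ Fairness-Accuracy Tradeoff with Soft Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness constraint raises the smallest error that a classifier can achieve. The optimal fairness-accuracy tradeoff records this error at each level of unfairness. Sharma et al.\ recently showed how to estimate one point of this curve from soft labels, for two groups, a fixed Lagrange multiplier, and soft labels with a bounded density. We determine how many soft labels are needed to estimate the whole curve, for any number $K$ of groups and with no regularity assumption. For uniform error $\epsilon$ and failure probability $e^{-\ell}$, the answer is
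\[
\Theta\left(\frac{K+\ell}{\mu\,\epsilon^{2}\,\log(2+K/\ell)}\right).
\]
Here $\mu=1$ for demographic parity, and for equal opportunity $\mu\le 1/3$ is a lower bound on the base rates of the groups. The constants are absolute, and the group proportions play no role. In particular, the curve can be estimated from fewer samples than there are groups. Our main tool is a structural result: under Bayesian bootstrap weights, the plug-in bias of the cost of a fairness constraint is a completely monotone function of the sample size. A Chebyshev extrapolation over a few sample sizes then attains the optimal rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Bayes error is the benchmark against which every classifier for a given distribution can be measured. Let $X$ be a feature vector, $Y\in\{0,1\}$ a label, and $A$ a sensitive attribute with $K$ values. The soft label of an instance is $C=\eta(X,A)$, where $\eta(x,a)=\Pr(Y=1\mid X=x,A=a)$. The Bayes error equals $\beta=\E\min\{C,1-C\}$, so a sample average of soft labels estimates it without any features \cite{ishida}.

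Under a fairness constraint, the benchmark becomes a curve. Let $T(\delta)$ be the smallest error of a classifier whose positive rates (demographic parity, DP \cite{dwork}) or true positive rates (equal opportunity, EOP \cite{hardt}) differ between groups by at most $\delta$. The optimal classifiers threshold $C$ at levels that depend on the group and on the unknown distribution \cite{menon,chzhen,zengbayes}. As a result, $T(\delta)$ is a nonlinear and nonsmooth functional of the law of $(C,A)$.

Sharma et al.\ \cite{sharma} studied its estimation from soft labels when $K=2$. They fix a Lagrange multiplier $\lambda$ and estimate the error and the unfairness of the corresponding classifier. For accuracy $\epsilon$ and failure probability $e^{-\ell}$, their Theorems 4.5 and 4.6 use $\mathcal O((1+\lambda^2L^2)\ell/\epsilon^2)$ samples for DP and $\mathcal O((1+\lambda^2L^2/\tau^4)\ell/\epsilon^2)$ samples for EOP. Here $L$ bounds the density of $C$, $\tau$ keeps a denominator away from zero, and the hidden constants contain inverse powers of the group proportions. These theorems do not estimate $T$ at a prescribed $\delta$, and a guarantee that is uniform along the curve is left open \cite[Remark 4.7]{sharma}.

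We estimate $T(\delta)$ at all $\delta$ simultaneously, for every $K\ge2$, with a number of samples of order
\begin{equation}\label{eq:rate}
\frac{K_\ell}{\mu\epsilon^2},\qquad\text{where}\quad K_\ell:=\frac{K+\ell}{\log(2+K/\ell)}
\end{equation}
(Theorem \ref{thm:main}). For DP, $\mu=1$ and the distribution is arbitrary. For EOP, we only need $\Pr(Y=1\mid A=a)\ge\mu$ for all $a$. We then show that \eqref{eq:rate} is optimal jointly in $K$, $\ell$, $\mu$ and $\epsilon$, even for the single value $T(0)$ (Theorem \ref{thm:lower}). With two groups the rate is $\ell/(\mu\epsilon^2)$, free of $\lambda$, $L$, $\tau$ and the group proportions. With many groups, such as intersections of several attributes, and constant confidence, it is $K/(\mu\epsilon^2\log K)$. The tradeoff curve of the empirical distribution does not attain this rate (Remark \ref{rem:plugin}). We also give a version of the bounds of \cite{sharma} that is uniform in $\lambda$ (Proposition \ref{prop:lambda}).

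To obtain these results, we first express $T$ through two cost curves, each an integral of positive parts of linear functionals (Proposition \ref{prop:formula}). We then evaluate these curves on a sample with exponential weights and show that the bias, as a function of the sample size, is the Laplace transform of a \emph{positive} measure (Theorem \ref{thm:cm}). Positivity lets us extrapolate the bias to a sample size larger than the one we have by a logarithmic factor.

\textbf{Related Work}: The closest work is \cite{sharma}. Soft labels have also been used to estimate the Bayes error \cite{ishida,ushio25} and the optimal balanced error and AUC \cite{ushio26}, without fairness constraints. Xian et al.\ \cite{xian} describe the optimal DP error for many groups as a Wasserstein barycenter problem and bound the sample complexity of post-processing. Zeng et al.\ \cite{zengminimax} give minimax rates for learning a fair classifier from features. For frontiers defined by group risks, Liu and Molinari \cite{liumolinari} develop asymptotic inference and Fallah et al.\ \cite{fallah} give finite-sample bounds. To our knowledge, the sample complexity of estimating $T$ had not been determined.

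A logarithmic gain over the plug-in estimator is known for the $L_1$ distance between discrete distributions, from Valiant and Valiant \cite{vv} and Jiao et al.\ \cite{jhw}; see also \cite{cjkl,hao}. When all soft labels are $0$ or $1$, estimating $T(0)$ under DP contains that problem, so the order $K/\log K$ is to be expected from their work. In our problem each group carries an arbitrary law on $[0,1]$, the target is a function, and we also find the dependence on $\mu$ and $\ell$. The dependence on $\ell$ is better than that of repetition and voting, as it is in distribution testing \cite{dgpp}.

Several of our tools are borrowed. Exponential weights are Rubin's Bayesian bootstrap \cite{rubin}. Combining plug-in estimators at several sample sizes is the generalized jackknife, or Richardson extrapolation; see \cite{kolt} for smooth functionals. Extrapolation by a logarithmic factor and Chebyshev weights were used for unseen species in \cite{osw} and \cite{wuyang}, respectively. The proof of Theorem \ref{thm:cm} uses the classical link between moment sequences and Pick functions \cite{akhiezer,liupego}, and its study of roots is in the spirit of Wiener--Hopf theory for completely monotone jumps \cite{rogers,kwasnicki}. Uniformity in $\delta$ relies on an inequality of Ivanisvili et al.\ \cite{ivv}. The lower bound follows the two-prior method of \cite{lns,cailow}, with a gap in the Fourier spectrum in place of many matched moments.

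\section{Notations and Assumptions}

Let $\mathcal A=\{0,\dots,K-1\}$, and let $P$ be the law of $Z=(C,A)$ on $[0,1]\times\mathcal A$. The data are $N$ independent draws $Z_i=(c_i,a_i)$ from $P$. For a finite measure $Q$ on $[0,1]\times\mathcal A$, let $Q_a=Q(\cdot\times\{a\})$. We write $\nu f$ or $\nu[f]$ for $\int f\,d\nu$, and $\pt z$ for the unit mass at $z$.

The two fairness metrics are encoded by a weight: $w(c)=1$ for DP and $w(c)=c$ for EOP. Put $\pi_a=P_a1$, $m_a=P_aw$ and $\mu_a=m_a/\pi_a$. Groups with $\pi_a=0$ are ignored.

\begin{assumption}[Base rates]\label{as:mu}
For some $\mu\in(0,1]$, we have $\mu_a\ge\mu$ for all $a\in\mathcal A$.
\end{assumption}

Let $\mathcal P_\mu$ be the class of such laws. For DP we take $\mu=1$, and every law qualifies. For EOP, $\mu_a=\Pr(Y=1\mid A=a)$. Our estimator does not use $\mu$.

The failure probability is $\zeta\in(0,1/16]$, and $\ell=\log(1/\zeta)$. Logarithms are natural, so $K_\ell\ge\ell$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide absolute constants from now on. For a function $u$ on $[0,1]$, $\|u\|$ is its supremum norm and $\|u\|_{\BV}$ is $|u(0)|$ plus its total variation. The Appendix contains the proofs.

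\section{Bayes Optimal Fair Classifiers}\label{sec:bayes}

A group-aware classifier is a measurable function $g(x,a)\in[0,1]$, the probability of predicting $1$.

\begin{definition}
The risk, group rates and unfairness of $g$ are
\[
R(g)=\E[C+(1-2C)g],\qquad \rho_a(g)=\frac{\E[w(C)\,g\,\id{A=a}]}{m_a},\qquad \Delta(g)=\max_{a,b}|\rho_a(g)-\rho_b(g)|.
\]
The optimal tradeoff is $T(\delta)=\inf\{R(g):\Delta(g)\le\delta\}$, for $\delta\in[0,1]$.
\end{definition}

Replacing $g$ by $\E[g\mid C,A]$ changes none of these quantities, so $T$ depends only on $P$. If $C$ has no atoms, deterministic classifiers give the same $T$, by Lyapunov's convexity theorem. For $K=2$ this is the curve studied in \cite{sharma}.

Departing from the Bayes rule at a soft label $c$ costs $v^+(c)=(2c-1)_+$ if we reject, and $v^-(c)=(1-2c)_+$ if we accept. Within one group, the cheapest way to meet a bound on the rate is given by the following form of the Neyman--Pearson lemma.

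\begin{lemma}\label{lem:np}
Let $v\in\{v^+,v^-\}$, let $\nu$ be a finite measure on $[0,1]$, and let $b\ge0$. Then
\[
\Lambda_\nu(b):=\int_0^\infty\big(\nu[w\,\id{v>sw}]-b\big)_+\,ds
=\sup_{s\ge0}\big\{\nu[\min(v,sw)]-sb\big\}
=\min_{\substack{0\le g\le1\\ \nu[wg]\le b}}\nu[v(1-g)].
\]
\end{lemma}

\begin{definition}
For $p\in[0,1]$, let $G_\nu(p)=\Lambda_\nu(p\,\nu w)$. The \emph{cost curve} of a finite measure $Q$ is
\begin{equation}\label{eq:F}
F_Q(p)=\sum_{a}G_{Q_a}(p)=\sum_a\int_0^\infty\Big(Q_a\big[w\,(\id{v>sw}-p)\big]\Big)_+\,ds .
\end{equation}
We write $\Lambda^\pm$ and $F^\pm$ when $v=v^\pm$. Statements without a sign apply to both.
\end{definition}

The cost curve is continuous in $p$ and positively homogeneous in $Q$, and $0\le F_Q\le Q1$.

\begin{proposition}\label{prop:formula}
For every $\delta\in[0,1]$,
\[
T(\delta)=\beta+\min_{0\le q\le1-\delta}\big\{F_P^-(1-q)+F_P^+(q+\delta)\big\}.
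\]
\end{proposition}

Whatever the number of groups, it therefore suffices to estimate $\beta$ and two functions of one variable in the supremum norm. No threshold has to be estimated.

\section{Estimating the Tradeoff Using Soft Labels}\label{sec:est}

We first analyze a weighted plug-in estimator of the cost curves (Theorems \ref{thm:plugin} and \ref{thm:cm}). Next we extrapolate it to obtain the tradeoff estimator (Theorem \ref{thm:main}) and prove the matching lower bound (Theorem \ref{thm:lower}). We end with the parametrization by $\lambda$ (Proposition \ref{prop:lambda}).

\subsection{Estimating the Cost Curves using Finite Soft Labels}

For the analysis, extend the data to an infinite i.i.d.\ sequence. Independently, draw i.i.d.\ standard exponential weights $W_i$ and the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a Poisson process of rate one. For $t>0$, set
\[
P^t=\frac1t\sum_{i:\,\Gamma_i\le t}W_i\,\pt{Z_i}.
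\]
This is an unnormalized Bayesian bootstrap of a sample of expected size $t$.

\begin{theorem}\label{thm:plugin}
Let $P\in\mathcal P_\mu$ and $t>0$.
\begin{enumerate}
\item Expected error: $\E\|F_{P^t}-F_P\|\le3\sqrt{2K/(\mu t)}$.
\item Concentration: If $1\le x\le\mu t$, then with probability at least $1-e^{-x}$,
\[
\|F_{P^t}-\E F_{P^t}\|\le100\sqrt{x/(\mu t)}.
\]
\end{enumerate}
\end{theorem}

The second bound does not involve $K$, so the number of groups enters only through the bias. The exponential weights give this bias a rigid form.

\begin{theorem}[Complete monotonicity of the bias]\label{thm:cm}
For every $P\in\mathcal P_\mu$ and $p\in[0,1]$, there is a finite positive measure $\sigma$ on $(0,1]$ such that
\[
\E F_{P^t}(p)-F_P(p)=\int e^{-tu}\,\sigma(du)\qquad\text{for all }t>0.
\]
\end{theorem}

\subsection{Tradeoff Estimation}

By Theorem \ref{thm:cm}, a combination $\sum_j\gamma_jF_{P^{t_j}}$ with $\sum_j\gamma_j=1$ has bias $\int\sum_j\gamma_je^{-t_ju}\,\sigma(du)$. We choose the coefficients to make the integrand decay quickly in $u$. Let $\mathsf T_J$ be the Chebyshev polynomial defined by $\mathsf T_J(\cos\vartheta)=\cos J\vartheta$, and put
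\[
J=1+\Big\lfloor\tfrac18\log\big(1+\tfrac K\ell\big)\Big\rfloor,\qquad
q_J(y)=\frac{1-\mathsf T_J(y)}{J^2(1-y)}=\sum_{j=0}^{J-1}\gamma_jy^j,\qquad
t_j=\frac N4\Big(1+\frac jJ\Big).
\]
With $\hat\beta=\frac1N\sum_{i\le N}\min(c_i,1-c_i)$ as in \cite{ishida}, our estimators are
\begin{equation}\label{eq:est}
\hat F^\pm=\sum_{j=0}^{J-1}\gamma_jF^\pm_{P^{t_j}},\qquad
\hat T(\delta)=\hat\beta+\min_{0\le q\le1-\delta}\big\{\hat F^-(1-q)+\hat F^+(q+\delta)\big\}.
\end{equation}
On the rare event $\Gamma_{N+1}\le N/2$ we set $\hat T=0$ instead. Thus $\hat T$ uses only the first $N$ soft labels.

\begin{theorem}[Main theorem]\label{thm:main}
For DP or EOP, any $K\ge2$ and any $P\in\mathcal P_\mu$, the estimators \eqref{eq:est} have the following properties.
\begin{enumerate}
\item Consistency: $\|\hat T-T\|\to0$ in probability as $N\to\infty$.
\item Bias: For all $p\in[0,1]$, $\;0\le\E\hat F(p)-F_P(p)\le43\sqrt{K/(\mu JN)}$.
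\item Sample Complexity: There is an absolute constant $C_0$ such that, for all $\epsilon\in(0,1]$,
\[
N\ge C_0\,\frac{K+\ell}{\mu\,\epsilon^2\log(2+K/\ell)}
\quad\Longrightarrow\quad
\Pr\Big(\sup_{0\le\delta\le1}|\hat T(\delta)-T(\delta)|>\epsilon\Big)\le\zeta .
\]
\end{enumerate}
\end{theorem}

Since the guarantee is uniform, $\delta$ may be chosen after seeing the data.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\epsilon_0>0$ with the following property. Consider DP with $\mu=1$, or EOP with $\mu\in(0,1/3]$. Let $K\ge2$ and $0<\epsilon\le\epsilon_0$. Suppose that a possibly randomized estimator based on $N$ soft labels is within $\epsilon$ of $T(0)$ with probability at least $1-\zeta$, for every $P\in\mathcal P_\mu$. Then
\[
N\ge c_0\,\frac{K+\ell}{\mu\,\epsilon^2\log(2+K/\ell)} .
\]
\end{theorem}

Letting $\mu\to0$ shows that Assumption \ref{as:mu} cannot be dropped. No finite sample size suffices for all distributions under EOP, even with two groups, whereas one does under DP.

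\begin{remark}\label{rem:plugin}
The tradeoff curve of the empirical distribution is suboptimal. For DP and $P$ uniform on $\{0,1\}\times\mathcal A$, its bias at $\delta=0$ is at least $(\sqrt K-2)/(8\sqrt N)$ for all $N\ge K$.
\end{remark}

\subsection{Expected Error and Unfairness Estimation}

We now return to the quantities estimated in \cite{sharma}, with $K=2$. The classifier with multiplier $\lambda$ is $g_\lambda=\id{c\ge\alpha_a}$, where $\alpha_a=\Xi((2a-1)\lambda/m_a)$ and
\[
\Xi(x)=\min\{1,\max\{0,(1+x)/2\}\}\ \text{ for DP},\qquad \Xi(x)=1/\max\{1,2-x\}\ \text{ for EOP}.
\]
Let $\hat\alpha_a$, $\hat R_\lambda$ and $\hat\Delta_\lambda$ be the values of $\alpha_a$, $R(g_\lambda)$ and $\Delta(g_\lambda)$ when $P$ is replaced throughout by the empirical distribution $\hat P$. The sample is not split. A density bound is used here, and only here, because $\lambda\mapsto\Delta(g_\lambda)$ can jump when $C$ has atoms.

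\begin{proposition}\label{prop:lambda}
Suppose that $C$ has a density bounded by $L_a$ in group $a$, and that $N\min_am_a\ge C_1\ell$ for a large absolute constant $C_1$. Put $e_a=\sqrt{\ell/(Nm_a)}$ and $r_a=e_a\min\{1,|\lambda|/m_a\}$. With probability at least $1-\zeta$, for all $\lambda\in\mathbb R$ simultaneously, $|\hat\alpha_a-\alpha_a|\lesssim r_a$ and
\[
|\hat R_\lambda-R(g_\lambda)|\lesssim\sqrt{\ell/N}+\sum_a\pi_aL_ar_a,\qquad
|\hat\Delta_\lambda-\Delta(g_\lambda)|\lesssim\sum_a\Big(e_a+\frac{L_ar_a}{\mu_a}\Big).
\]
\end{proposition}

The proof is the uniform law of large numbers suggested in \cite[Remark 4.7]{sharma}. The result covers multipliers selected by bisection, and it does not involve $\tau$.

\section{Conclusion}

We have determined, up to absolute constants, the number of soft labels needed to estimate the optimal fairness-accuracy tradeoff under demographic parity and equal opportunity. Rare groups and irregular soft labels do not raise it beyond \eqref{eq:rate}. Low base rates raise it by a factor $1/\mu$ under equal opportunity.

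Our results concern clean soft labels and group-aware classifiers. We have not optimized the constants or run experiments. The laws in our lower bound have atoms, so smoothness assumptions may allow a better dependence on $K$. Noisy soft labels, group-blind classifiers and equalized odds are not covered. The complete monotonicity in Theorem \ref{thm:cm} comes only from the form \eqref{eq:F}, and it may be useful for other functionals of that form.

\appendix

\section{Helper Results}

Call $(b_n)_{n\ge1}$ a \emph{moment sequence} if $b_n=\int y^{n-1}\kappa(dy)$ for a finite positive measure $\kappa$ on $[0,1]$. We use two classical theorems \cite{akhiezer}.
\begin{itemize}
\item (Hausdorff) $(b_n)$ is a moment sequence if and only if $\sum_{i=0}^k(-1)^i\binom ki b_{n+i}\ge0$ for all $n\ge1$ and $k\ge0$. Hence finite pointwise limits and finite-valued positive mixtures of moment sequences are moment sequences.
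\item (Nevanlinna, Stieltjes) Let $f$ be holomorphic on the upper half-plane, with $\Im f\le0$ and $|f(iR)|=\mathcal O_f(1/R)$ as $R\to\infty$. Then $f(y)=\int\kappa(dx)/(y-x)$ for a finite positive measure $\kappa$ on $\mathbb R$. This measure gives no mass to an open set on which $\Im f(x+is)\to0$ locally uniformly as $s\downarrow0$.
\end{itemize}

\begin{lemma}\label{lem:moment}
Let $H,H_1,H_2,\dots$ be bounded i.i.d.\ real random variables, independent of the exponential weights $W_i$. Then $b_n=\frac1n\E\big(\sum_{i\le n}W_iH_i\big)_+$ is a moment sequence.
\end{lemma}

\begin{proof}
Changing $H$ by at most $s$ changes each $b_n$ by at most $s$. By Hausdorff's theorem, we may therefore assume that $H$ takes distinct nonzero values $h_1,\dots,h_r$ with probabilities $p_j>0$. Put $S_n=\sum_{i\le n}W_iH_i$ and
\[
\phi(z)=\sum_{j=1}^rp_j\frac z{z-h_j},\qquad\text{so that}\quad\E e^{S_n/z}=\phi(z)^n\quad\text{for }|z|>\max_j|h_j|.
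\]

(1) \textbf{A residue formula}: As a rational function of $1/z$, $\phi^n$ vanishes at infinity and has poles only at the points $1/h_j$. Partial fractions give
\[
\phi(z)^n=\sum_j\sum_{k=1}^n\omega_{jk}\Big(\frac z{z-h_j}\Big)^k
\]
with real $\omega_{jk}$. So the law of $S_n$ is the same linear combination of the laws of $h_j(W_1+\dots+W_k)$. The positive part of this last variable has mean $k(h_j)_+$, and $(z/(z-h_j))^k$ has residue $kh_j$ at $h_j$. Therefore
\begin{equation}\label{eq:res}
nb_n=\sum_{j:\,h_j>0}\operatorname{Res}_{h_j}\phi^n .
\end{equation}

(2) \textbf{The generating function}: For complex $y\ne1$, the polynomial $(\phi(z)-y)\prod_j(z-h_j)$ has degree $r$ and does not vanish at any $h_j$. Thus $\phi(z)=y$ has $r$ roots, counted with multiplicity, and they depend continuously on $y$. If $\Im y>0$, none of them is real. Let $\Sigma(y)$ be the sum of the roots in the lower half-plane. By the residue theorem, $\Sigma$ is holomorphic on the upper half-plane, and clearly $\Im\Sigma\le0$.

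Near $h_j$, the equation reads $z-h_j=y^{-1}\,(z-h_j)\phi(z)$. For large $|y|$, Lagrange inversion gives the root
\[
z_j(y)=h_j+\sum_{n\ge1}\frac{y^{-n}}n\operatorname{Res}_{h_j}\phi^n=h_j+\frac{p_jh_j}y+\cdots .
\]
These are all $r$ roots. For $y=iR$ with $R$ large, $z_j(y)$ lies in the lower half-plane exactly when $h_j>0$. For such $y$, \eqref{eq:res} yields
\begin{equation}\label{eq:gen}
f(y):=\Sigma(y)-\sum_j(h_j)_+=\sum_{n\ge1}b_ny^{-n}.
\end{equation}
By Nevanlinna's theorem, $f(y)=\int\kappa(dx)/(y-x)$ for a finite positive measure $\kappa$.

(3) \textbf{The support}: Suppose that $z$ is not real and $\phi(z)$ is real. We have
\[
\phi(z)=|z|^2\,\E\frac1{|z-H|^2}-z\,\E\frac H{|z-H|^2},
\]
so the last expectation vanishes and $\phi(z)>0$. Expanding the numerator in $1=\E[|z-H|^2/|z-H|^2]$ then gives $1=\phi(z)+\E[H^2/|z-H|^2]$, so $\phi(z)<1$.

Consequently, for real $x\notin[0,1]$, all roots of $\phi(z)=x$ are real. By continuity of the roots, $\Im f(x+is)\to0$ locally uniformly on $\mathbb R\setminus[0,1]$. Hence $\kappa$ is supported on $[0,1]$. Expanding $1/(y-x)$ in powers of $1/y$ and comparing with \eqref{eq:gen} gives $b_n=\int x^{n-1}\kappa(dx)$.
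\end{proof}

For a function $f$ on $\{-1,1\}^n$, let $D_jf(\xi)=(f(\xi)-f(\xi^{(j)}))/2$, where $\xi^{(j)}$ is $\xi$ with its $j$th sign flipped.

\begin{lemma}\label{lem:bv}
Let $f$ map $\{-1,1\}^n$ to continuous functions of bounded variation on $[0,1]$, and let $\xi$ be uniform on $\{-1,1\}^n$. Then
\[
\E\|f(\xi)-\E f(\xi)\|\le\pi\Big(\E\sum_j\|D_jf(\xi)\|_{\BV}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Theorem 1.2 of \cite{ivv}, applied to a norm, states that for $f$ with values in any normed space,
\[
\E\|f(\xi)-\E f(\xi)\|\le\frac\pi2\int_0^\infty\E\Big\|\sum_j\chi_j(s)D_jf(\xi)\Big\|\,\frac{2\,ds}{\pi\sqrt{e^{2s}-1}} .
\]
The measure in $s$ is a probability measure. For each $s$, the $\chi_j(s)$ are i.i.d.\ biased signs, standardized to mean zero and variance one, and independent of $\xi$. By Jensen's inequality, it remains to show that for fixed continuous functions $u_j$,
\[
\E\Big\|\sum_j\chi_ju_j\Big\|\le2\Big(\sum_j\|u_j\|_{\BV}^2\Big)^{1/2}.
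\]
Each $u_j$ is the distribution function of a signed measure on $[0,1]$ of total variation $\|u_j\|_{\BV}$. So $u_j(p)=\|u_j\|_{\BV}\,\E[\iota_j\id{V_j\le p}]$ for a random pair $(\iota_j,V_j)\in\{-1,1\}\times[0,1]$, which we take independent of the $\chi$'s. Move this expectation outside the norm and condition on the pairs. As $p$ varies, $\sum_j\chi_j\iota_j\|u_j\|_{\BV}\id{V_j\le p}$ runs through partial sums of independent centered variables, ordered by the $V_j$. Doob's $L^2$ inequality finishes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:bayes}}

Write $x_\nu(s)=\nu[w\,\id{v>sw}]$. This function is nonincreasing and right-continuous, and it tends to zero. Moreover,
\begin{equation}\label{eq:int}
\int_0^sx_\nu(u)\,du=\nu[\min(v,sw)]\le\nu1 .
\end{equation}
This gives $F_Q\le Q1$ and, by dominated convergence, the continuity of $F_Q$.

\begin{proof}[Proof of Lemma \ref{lem:np}]
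The first equality follows from \eqref{eq:int} and the monotonicity of $x_\nu$. For a feasible $g$ and any $s\ge0$,
\[
\nu[v(1-g)]\ge\nu[v(1-g)+swg]-sb\ge\nu[\min(v,sw)]-sb .
\]
If $b>0$, take $s=\inf\{u\ge0:x_\nu(u)\le b\}$. Let $g=1$ on $\{v>sw\}$ and $g=0$ on $\{v<sw\}$. On $\{v=sw\}$, let $g=0$ if $s=0$. If $s>0$, let $g$ be a constant there that makes $\nu[wg]=b$; one exists because $x_\nu(s)\le b\le x_\nu(s-)$. Both inequalities are then equalities. If $b=0$, take $g=\id{w=0}$ and let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:formula}]
We may take $g$ to be a function of $(c,a)$. We have $\Delta(g)\le\delta$ if and only if all rates lie in $[q,q+\delta]$ for some $q\in[0,1-\delta]$. Also,
\[
R(g)=\beta+\sum_aP_a[v^-g+v^+(1-g)].
\]
For fixed $q$, the problem separates over groups. By Lemma \ref{lem:np}, applied to $1-g$ and to $g$, the term of group $a$ is at least
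\[
\Lambda^-_{P_a}((1-q)m_a)+\Lambda^+_{P_a}((q+\delta)m_a).
\]
We show that a feasible classifier costs no more than this. Let $g^*=\id{c\ge1/2}$. If $\rho_a(g^*)\in[q,q+\delta]$, then $g^*$ is feasible and costs nothing. If $\rho_a(g^*)>q+\delta$, let $g$ attain $\Lambda^+_{P_a}((q+\delta)m_a)$. Then $gg^*$ attains it too. Some convex combination $\tilde g$ of $gg^*$ and $g^*$ has rate exactly $q+\delta$. It satisfies $v^-\tilde g=0$ and $v^+(1-\tilde g)\le v^+(1-gg^*)$, as required. The case $\rho_a(g^*)<q$ follows by exchanging the roles of $g$ and $1-g$.
\end{proof}

We also need to know how the cost of a group responds to a change in its measure.

\begin{lemma}\label{lem:stab}
Let $\nu,\nu'$ be finite measures on $[0,1]$, and put $M=\nu w$ and $M'=\nu'w$.
\begin{enumerate}
\item If $M>0$, then $\|G_{\nu'}-G_\nu\|\le\sup_{s\ge0}|(\nu'-\nu)[\min(v,sw)]|+(\nu1)\,|M'-M|/M$.
\item If $\nu'=\nu+W\pt c$ with $W>0$, then $\|G_{\nu'}-G_\nu\|_{\BV}\le2W+2(\nu'1)\,Ww(c)/M'$, where $0/0=0$.
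\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\ge0$ and $0\le M_1\le M_2$ with $M_2>0$. The function
\begin{equation}\label{eq:tent}
p\mapsto(x-pM_1)_+-(x-pM_2)_+,\qquad p\ge0,
\end{equation}
is nonnegative and starts at zero. It rises to $x(1-M_1/M_2)$ at $p=x/M_2$ and is nonincreasing afterwards. Now decompose
\[
G_{\nu'}(p)-G_\nu(p)=\big[\Lambda_{\nu'}(pM')-\Lambda_\nu(pM')\big]+\big[\Lambda_\nu(pM')-\Lambda_\nu(pM)\big].
\]
For part 1, bound the first bracket using the supremum formula in Lemma \ref{lem:np}. By \eqref{eq:tent} with $x=x_\nu(s)$, and \eqref{eq:int}, the second bracket is at most $(\nu1)|M'-M|/\max(M,M')$ in absolute value.

For part 2, $G_{\nu'}=G_\nu$ if $w(c)=0$, so assume $w(c)>0$. The first bracket is nonnegative and nonincreasing in $p$, because $x_{\nu'}\ge x_\nu$. By \eqref{eq:int} it is at most $W$ at $p=0$, so its $\BV$ norm is at most $2W$. By \eqref{eq:tent} and \eqref{eq:int}, the second bracket has $\BV$ norm at most $2(\nu1)(1-M/M')$. Finally, $1-M/M'=Ww(c)/M'$.
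\end{proof}

\section{Proofs for Section \ref{sec:est}}

\textbf{Proof Sketch}:
\begin{itemize}
\item \textbf{Concentration}: Adding one sample changes the cost curve by a function of small variation, so Lemma \ref{lem:bv} bounds the expected uniform fluctuation. The groups are independent under Poisson sampling, and a martingale over groups gives the tail.
\item \textbf{Bias}: Lemma \ref{lem:moment} applies to each positive part in \eqref{eq:F}. Positivity of $\sigma$ then bounds the extrapolated bias by an average of plug-in biases at sample sizes of order $JN$.
\item \textbf{Lower bound}: One large group fixes the common rate at $1/2$, which turns $T(0)$ into a sum of nonsmooth functions of Poisson means. We place two nearly indistinguishable priors on each of about $\ell/2$ blocks of groups.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
By homogeneity we may work with $Q=tP^t$. The measures $Q_a$ are independent. Put
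\[
S_a=Q_a1,\quad M_a=Q_aw,\quad U_a=\sup_{s\ge0}|(Q_a-tP_a)[\min(v,sw)]|,\quad Y_a=\|G_{Q_a}-G_{tP_a}\|.
\]
Part 1 of Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:Y}
Y_a\le U_a+|M_a-tm_a|/\mu_a .
\end{equation}
Attach independent uniform variables $V_i\in[0,1]$ to the samples, and consider the process
\[
s\mapsto\sum_{i:\,\Gamma_i\le t,\ a_i=a}W_i\,\id{V_i\le\min(v(c_i),sw(c_i))}-tP_a[\min(v,sw)].
\]
It integrates a compensated Poisson process over an increasing family of sets. So it is a right-continuous martingale, and it remains a martingale when we append the final value $S_a-t\pi_a$. Its average over the $V_i$ is $(Q_a-tP_a)[\min(v,sw)]$. By the inequalities of Jensen and Doob, for $k\ge2$,
\begin{equation}\label{eq:doob}
\E U_a^k\le\Big(\frac k{k-1}\Big)^k\E|S_a-t\pi_a|^k\le4\,\E|S_a-t\pi_a|^k .
\end{equation}

(1) \textbf{Expected error}: We have $\operatorname{Var}S_a=2t\pi_a$ and $\operatorname{Var}M_a\le2tm_a$. By \eqref{eq:Y} and \eqref{eq:doob}, $\E Y_a\le3\sqrt{2t\pi_a/\mu}$. Sum over $a$, use $\sum_a\sqrt{\pi_a}\le\sqrt K$, and divide by $t$.

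(2) \textbf{Expected fluctuation}: Let $\Psi=\|F_Q-\E F_Q\|$. Take a Poisson number, with mean $2t$, of independent pairs $(Z_i,W_i)$, and give them independent uniform signs $\xi_i$. Let $Q^\xi=\sum_{i:\,\xi_i=1}W_i\pt{Z_i}$ and $f(\xi)=F_{Q^\xi}$. The measures $Q^\xi$ and $Q^{-\xi}$ are independent copies of $Q$. Applying Lemma \ref{lem:bv} conditionally on the pairs,
\[
\E\Psi\le\E\|f(\xi)-f(-\xi)\|\le2\,\E\|f(\xi)-\E_\xi f\|\le2\pi\Big(\E\sum_j\|D_jf\|_{\BV}^2\Big)^{1/2}.
\]
The norm $\|D_jf\|_{\BV}$ does not depend on $\xi_j$. So the last expectation is twice that of the sum over $\{j:\xi_j=1\}$, that is, over the points of $Q^\xi$. Identify $Q^\xi$ with $Q$. For a point $j$ of $Q$ in group $a$, part 2 of Lemma \ref{lem:stab} gives $\|D_jf\|_{\BV}\le W_j+S_aW_jw(c_j)/M_a$. Since the sum of $W_j^2$ over the points of $Q$ has mean $2t$,
\[
\E\sum_j\|D_jf\|_{\BV}^2\le8t+4\sum_a\E[S_a^2O_a],\qquad O_a:=\sum_{j\text{ in }Q_a}\Big(\frac{W_jw(c_j)}{M_a}\Big)^2\le1 .
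\]
Condition on $Q_a$ having $k\ge1$ points. The variable $O_a$ depends on the weights only through the ratios $W_j/S_a$, so it is independent of $S_a$. Also $\E S_a^2=k(k+1)$, $\E M_a=k\mu_a$, and $\operatorname{Var}M_a\le\E\sum_j(W_jw(c_j))^2\le2k\mu_a$. By Chebyshev's inequality,
\[
\E O_a\le\Pr(M_a<k\mu_a/2)+\frac{4\cdot2k\mu_a}{(k\mu_a)^2}\le\frac{16}{k\mu_a}.
\]
The conditional mean of $S_a^2O_a$ is thus at most $32k/\mu$, and so $\E[S_a^2O_a]\le32t\pi_a/\mu$. Altogether,
\[
\E\Psi\le2\pi\sqrt{136\,t/\mu}\le74\sqrt{t/\mu}.
\]

(3) \textbf{Tail}: For $|\theta|\le1/2$,
\[
\log\E e^{\theta(M_a-tm_a)}=tP_a\Big[\frac{\theta^2w^2}{1-\theta w}\Big]\le2\theta^2tm_a ,
\]
and likewise $\log\E e^{\theta(S_a-t\pi_a)}\le2\theta^2t\pi_a$. Applying \eqref{eq:doob} to each even moment,
\[
\E\cosh(\theta U_a)\le1+4\big(e^{2\theta^2t\pi_a}-1\big)\le e^{8\theta^2t\pi_a}.
\]
For $0\le\theta\le\mu/8$, convexity and \eqref{eq:Y} now give
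\[
\E\cosh(2\theta Y_a)\le\tfrac12\E\cosh(4\theta U_a)+\tfrac12\E\cosh\big(4\theta(M_a-tm_a)/\mu_a\big)\le e^{128\,\theta^2t\pi_a/\mu}.
\]
Let $d_a$ be the martingale differences of $\Psi$ as $Q_0,Q_1,\dots$ are revealed. Replacing $Q_a$ by an independent copy turns $d_a$ and $Y_a$ into $d_a'$ and $Y_a'$, with $|d_a-d_a'|\le Y_a+Y_a'$. Conditionally on the earlier groups, Jensen's inequality, symmetry and convexity give
\[
\E e^{\theta d_a}\le\E\cosh(\theta(d_a-d_a'))\le\E\cosh(2\theta Y_a).
\]
Hence $\E e^{\theta(\Psi-\E\Psi)}\le e^{128\theta^2t/\mu}$. Take $\theta=\frac18\sqrt{x\mu/t}$, which is at most $\mu/8$ because $x\le\mu t$. Markov's inequality gives
\[
\Pr\big(\Psi-\E\Psi>24\sqrt{xt/\mu}\big)\le e^{2x-3x}=e^{-x}.
\]
Add the bound on $\E\Psi$ and divide by $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cm}]
Let $Q^{(n)}=\sum_{i\le n}W_i\pt{Z_i}$ and $\bar b_n=\frac1n\E F_{Q^{(n)}}(p)\le1$. By \eqref{eq:F} and Tonelli's theorem, $\bar b_n$ is a sum over $a$ and an integral over $s$ of the sequences in Lemma \ref{lem:moment}, with
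\[
H=\id{A=a}\,w(C)\,\big(\id{v(C)>sw(C)}-p\big).
\]
So $\bar b_n=\int y^{n-1}\kappa(dy)$ for a finite positive measure $\kappa$ on $[0,1]$. By homogeneity,
\[
\E F_{P^t}(p)=\frac1t\sum_{n\ge1}e^{-t}\frac{t^n}{n!}\,n\bar b_n=\int e^{-t(1-y)}\kappa(dy).
\]
Let $t\to\infty$. Part 1 of Theorem \ref{thm:plugin} gives $\kappa(\{1\})=F_P(p)$. Take $\sigma$ to be the image of the restriction of $\kappa$ to $[0,1)$ under $y\mapsto1-y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $q_J(\cos\vartheta)=\sin^2(J\vartheta/2)/(J^2\sin^2(\vartheta/2))$. Therefore
\begin{equation}\label{eq:cheb}
q_J(1)=1,\qquad0\le q_J(y)\le\min\Big\{1,\frac2{J^2(1-y)}\Big\}\ \text{ on }[0,1),\qquad\sum_j|\gamma_j|\le\frac{4^{J-1}}{J^2}.
\end{equation}
The last bound holds because $q_J$ has leading coefficient $2^{J-1}/J^2$ and roots $\cos(2\pi k/J)\in[-1,1]$, for $1\le k<J$. The event $\Gamma_{N+1}\le N/2$ has probability at most $2^{-N}e^{N/2}\le e^{-N/6}$. Outside it, Proposition \ref{prop:formula} gives
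\begin{equation}\label{eq:split}
\|\hat T-T\|\le|\hat\beta-\beta|+\|\hat F^--F_P^-\|+\|\hat F^+-F_P^+\|.
\end{equation}

(1) \textbf{Consistency}: The $\gamma_j$ do not depend on $N$ and sum to one. The claim follows from \eqref{eq:split}, the law of large numbers, and part 1 of Theorem \ref{thm:plugin}.

(2) \textbf{Bias}: Let $n=N/4$ and $B(t)=\E F_{P^t}(p)-F_P(p)$. By Theorem \ref{thm:cm},
\[
\E\hat F(p)-F_P(p)=\int e^{-nu}q_J(e^{-nu/J})\,\sigma(du)\ge0 .
\]
By \eqref{eq:cheb} the integrand is at most $1$. Since $e^{-nu}\le e^{-nu/J}$, it is also at most
\[
\frac2{J^2(e^{nu/J}-1)}\le\frac2{Jnu}=\frac1{n'u},\qquad n':=\frac{JN}8 .
\]
So it is at most $2/(1+n'u)=2\int_0^\infty e^{-r}e^{-rn'u}\,dr$. Because $\sigma$ is positive, we may integrate this inequality. Part 1 of Theorem \ref{thm:plugin} then gives
\[
\E\hat F(p)-F_P(p)\le2\int_0^\infty e^{-r}B(rn')\,dr\le6\sqrt{\frac{2\pi K}{\mu n'}}=24\sqrt{\frac{\pi K}{\mu JN}}\le43\sqrt{\frac K{\mu JN}} .
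\]

(3) \textbf{Sample Complexity}: Put $r=K/\ell$. The choice of $J$ gives $J\asymp\log(2+r)$ and $J\le16^{J-1}\le\sqrt{1+r}$. Since $\log(2+r)\lesssim\sqrt{1+r}$, we obtain
\begin{equation}\label{eq:J}
K/J\lesssim K_\ell,\qquad J\ell\le16^{J-1}\ell\lesssim K_\ell .
\end{equation}
Let $x=\ell+\log(8J)\lesssim J\ell$. If $C_0$ is large, then $x\le\mu N/4\le\mu t_j$ for all $j$, and $e^{-N/6}\le\zeta/4$. Apply part 2 of Theorem \ref{thm:plugin} to both signs and all $t_j$. With probability at least $1-2Je^{-x}=1-\zeta/4$,
\[
\|\hat F^\pm-\E\hat F^\pm\|\lesssim\frac{4^{J-1}}{J^2}\sqrt{\frac x{\mu N}}\lesssim\sqrt{\frac{16^{J-1}\ell}{\mu N}} .
\]
By Hoeffding's inequality, $|\hat\beta-\beta|\lesssim\sqrt{\ell/N}$ with probability at least $1-\zeta/4$. Combine these bounds with part 2, \eqref{eq:split} and \eqref{eq:J}. With probability at least $1-\zeta$ we get $\|\hat T-T\|\lesssim\sqrt{K_\ell/(\mu N)}$, which gives $\|\hat T-T\|\le\epsilon$ for large $C_0$.
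\end{proof}

The lower bound uses the following pair of priors.

\begin{lemma}\label{lem:priors}
There are absolute constants $a_0,h_0>0$ such that, for each $h\in(0,h_0]$, there exist random variables $\theta_+,\theta_-\ge0$ with these properties.
\begin{enumerate}
\item $\E\theta_+=\E\theta_-\le2$ and $\E(\theta_\pm-1)^2\lesssim h^2$.
\item $\E(1-\theta_-)_+-\E(1-\theta_+)_+\ge a_0h$.
\item If $k\ge2$ and $0<\omega h^2\le1/(16\log k)$, the mixtures $\E\,\mathrm{Poi}(\omega\theta_+)$ and $\E\,\mathrm{Poi}(\omega\theta_-)$ are at total variation distance $\mathcal O(k^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be the probability density proportional to $(\sin x/x)^6$. It has a finite fourth moment. Its Fourier transform is a positive multiple of the sixfold convolution of the indicator of $[-1,1]$, so it is nonnegative and supported on $[-6,6]$. Let $\chi(x)=\psi(x)\cos7x$. Its Fourier transform $\hat\chi$ is nonnegative, is not identically zero, and vanishes on $[-1,1]$. Hence $\int x^j\chi(x)\,dx=0$ for $j=0,1,2$. From $|x|=\frac1\pi\int_{\mathbb R}(1-\cos sx)s^{-2}\,ds$ we also get
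\[
a_0:=-\int|x|\chi(x)\,dx=\frac1\pi\int\frac{\hat\chi(s)}{s^2}\,ds>0 .
\]
Let $X_\pm$ have the even densities $\psi\pm\chi$, and put $\theta_\pm=(1+hX_\pm)^2$. Part 1 follows for small $h_0$. Since $|(1-(1+hx)^2)_+-2h(-x)_+|\le h^2x^2$, the difference in part 2 equals $2a_0h+\mathcal O(h^2)$. This proves part 2 for small $h_0$.

For part 3, fix a set $I$ of nonnegative integers and let $\Phi(u)=\sum_{j\in I}e^{-\omega u^2}(\omega u^2)^j/j!$. This function is entire, and
\[
|\Phi(u)|\le e^{\omega(|u|^2-\Re u^2)}=e^{2\omega(\Im u)^2}.
\]
The probabilities of $I$ under the two mixtures differ by $2\Re\int\Phi(1+hx)\psi(x)e^{7ix}\,dx$. The function $\psi$ is entire, with $|\psi(x+iy)|\lesssim e^{6|y|}/(x^2+y^2)^3$. So we may move the contour to the line with imaginary part $y=4\log k\ge1$. The integral is then $\mathcal O(\exp(2\omega h^2y^2-y))=\mathcal O(k^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
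(1) \textbf{A family of distributions}: For $\theta\in[0,\infty)^{K-1}$, define a finite measure $Q^\theta$ as follows, where $1\le a\le K-1$:
\begin{align*}
\text{DP:}&\quad Q^\theta_0=2\pt0+2\pt1,&Q^\theta_a&=\frac{\pt0+\theta_a\pt1}{K-1};\\
\text{EOP:}&\quad Q^\theta_0=6\pt{1/3}+2\pt1,&Q^\theta_a&=\frac{\pt\mu+\mu\theta_a\pt1}{K-1}.
\end{align*}
Let $P_\theta$ be its normalization, with tradeoff $T_\theta$. For EOP all soft labels are at least $\mu$, so $P_\theta\in\mathcal P_\mu$. Let $\bar\theta$ and $\varphi(\theta)$ be the averages of $\theta_a$ and of $(1-\theta_a)_+$ over $a\ge1$. We only use parameters with $\bar\theta\le3$.

Put $b=1$ for DP and $b=1-2\mu\ge1/3$ for EOP. In both cases, \eqref{eq:F} gives
\[
F^-_{Q^\theta}(1-q)+F^+_{Q^\theta}(q)=4\big|q-\tfrac12\big|+\frac1{K-1}\sum_{a\ge1}\Big[\mu\big(\theta_a-q(1+\theta_a)\big)_++b\big(q(1+\theta_a)-\theta_a\big)_+\Big].
\]
The second term is Lipschitz in $q$ with constant $1+\bar\theta\le4$, so $q=1/2$ is a minimizer. By Proposition \ref{prop:formula} and homogeneity,
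\begin{equation}\label{eq:Ttheta}
T_\theta(0)=\frac{\beta_0+\frac\mu2(\bar\theta-1)+\frac{b+\mu}2\varphi(\theta)}{z_0+\mu\bar\theta},
\end{equation}
where $(\beta_0,z_0)=(0,5)$ for DP and $(2+\mu,9)$ for EOP. The denominator lies in $[5,10]$. For $(\bar\theta,\varphi)\in[0,3]\times[0,1]$, the right side has derivative at least $1/30$ in $\varphi$, and at most $1$ in absolute value in $\bar\theta$. So whenever $\varphi(\theta')\ge\varphi(\theta)$,
\begin{equation}\label{eq:gap}
T_{\theta'}(0)-T_\theta(0)\ge\tfrac1{30}\big(\varphi(\theta')-\varphi(\theta)\big)-|\bar\theta'-\bar\theta|.
\end{equation}

(2) \textbf{Reduction to testing}: Put $n=N+\ell$, and observe a Poisson process with intensity $nQ^\theta$. Its number of points has mean at least $5n$, so it is below $N$ with probability at most $5^ne^{-4n}\le\zeta$. Given their number, the points in random order are i.i.d.\ from $P_\theta$. The assumed estimator therefore yields one in this model that fails with probability at most $2\zeta$. The counts at the atoms are independent. The only ones whose laws depend on $\theta$ are
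\[
\mathrm{Poi}(\omega\theta_a),\quad1\le a\le K-1,\qquad\text{where }\omega=n\mu/(K-1).
\]
Suppose that the values of $T_\theta(0)$ under two priors lie in two intervals more than $2\epsilon$ apart. Thresholding the estimator tests one prior against the other. So the two laws $\mathcal L,\mathcal L'$ of these counts must satisfy
\begin{equation}\label{eq:overlap}
\int\min(d\mathcal L,d\mathcal L')\le4\zeta .
\end{equation}

(3) \textbf{The confidence term}: Compare $\theta\equiv1$ with $\theta'\equiv1-h$, where $h=150\epsilon\le1/2$. Passing from $\theta$ to $\theta'$ raises the numerator of \eqref{eq:Ttheta} by $bh/2$ and lowers its denominator. So $T_{\theta'}(0)-T_\theta(0)\ge h/60>2\epsilon$. The Kullback--Leibler divergence of $\mathcal L'$ from $\mathcal L$ is
\[
\mathrm{KL}=n\mu\big[(1-h)\log(1-h)+h\big]\le n\mu h^2.
\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that $\int\min(d\mathcal L,d\mathcal L')\ge\frac12e^{-\mathrm{KL}}$. With \eqref{eq:overlap} it gives $n\mu h^2\ge\ell-\log8\ge\ell/4$. Hence $n\gtrsim\ell/(\mu\epsilon^2)$.

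(4) \textbf{Many groups}: Let $B=\lfloor\ell/2\rfloor\ge\max(1,\ell/4)$ and $k=\lfloor(K-1)/B\rfloor$. Let $k_0$ be a large absolute constant. If $k<k_0$, then $K_\ell\lesssim\ell$, and step (3) already gives $n\gtrsim K_\ell/(\mu\epsilon^2)$.

Assume $k\ge k_0$, and now put $h=150\epsilon/a_0$, which is at most $h_0$ for small $\epsilon_0$. Suppose, for a contradiction, that $\omega h^2\le1/(16\log k)$. Form $B$ disjoint blocks of $k$ groups among $1,\dots,K-1$. They cover at least half of these groups; set $\theta_a=1$ for the others. For each sign we define a prior with independent blocks. Within a block, draw $k$ independent copies of $\theta_\pm$ from Lemma \ref{lem:priors}. Condition them on the event that the block averages of $\theta_a$ and of $(1-\theta_a)_+$ are both within $a_0h/1000$ of their expectations.

By Chebyshev's inequality and part 1 of the lemma, this event has probability $1-\mathcal O(1/k)$. By part 3, the two laws of the counts in one block are then at total variation distance $\mathcal O(1/k)$, which is at most $1/2$ for large $k_0$. The minimum of two products is at least the product of the minima. Therefore
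\[
\int\min(d\mathcal L,d\mathcal L')\ge2^{-B}>e^{-\ell/2}\ge4\zeta .
\]
On the other hand, both priors have $\bar\theta\le3$. For $\theta'$ from the minus prior and $\theta$ from the plus prior, \eqref{eq:gap} and parts 1 and 2 of the lemma give
\[
T_{\theta'}(0)-T_\theta(0)\ge\frac{a_0h}2\Big(\frac{0.998}{30}-0.002\Big)\ge\frac{a_0h}{70}>2\epsilon .
\]
This contradicts \eqref{eq:overlap}. So $\omega h^2>1/(16\log k)$, which means $n\gtrsim(K-1)/(\mu\epsilon^2\log k)$. Since $k_0\le k\le4K/\ell$, we have $K-1\gtrsim K+\ell$ and $\log k\lesssim\log(2+K/\ell)$.

In all cases, $N+\ell\gtrsim K_\ell/(\mu\epsilon^2)$. As $\ell\le K_\ell$, the term $\ell$ is absorbed when $\epsilon_0$ is small.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:plugin}]
Here $T(0)=0$. Let $\hat x_a=\hat P_a(\{1\})$, $\hat\pi_a=\hat P_a1$ and $\hat x=\sum_a\hat x_a$. By Proposition \ref{prop:formula}, the empirical tradeoff at zero is $\min_qE(q)$, where $E(q)=\sum_a|\hat x_a-q\hat\pi_a|$. Adding the bounds $E(q)\ge|\hat x-q|$ and $E(q)\ge E(1/2)-|q-1/2|$ gives
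\[
2E(q)\ge E(1/2)-|\hat x-1/2|.
\]
The variable $S=2N(\hat x_a-\hat\pi_a/2)$ is a sum of $N$ independent symmetric variables in $\{-1,0,1\}$. It has $\E S^2=N/K$ and, since $N\ge K$, $\E S^4\le4(N/K)^2$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\frac12\sqrt{N/K}$. Thus $\E[E(1/2)]\ge\frac14\sqrt{K/N}$, while $\E|\hat x-1/2|\le1/(2\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lambda}]
For a fixed function $f$ with $|f|\le1$, let $U=\sup_\alpha|(\hat P_a-P_a)[f\,\id{c\ge\alpha}]|$. Symmetrization, followed by Doob's inequality along the sorted soft labels, gives $\E U\le4\sqrt{P_af^2/N}$. Talagrand's inequality \cite[Theorem 12.5]{blm} implies that $U\lesssim\E U+\sqrt{xP_af^2/N}+x/N$ with probability at least $1-e^{-x}$.

Apply this in both groups, with $f\in\{w,\,1-2c,\,c\}$ and $x=\ell+\log6$. With probability at least $1-\zeta$, we get $U\lesssim m_ae_a$ for $f=w$, and $U\lesssim\sqrt{\ell/N}$ for the other two functions. In particular $|\hat P_aw/m_a-1|\lesssim e_a$, and this ratio error is at most $1/2$ for large $C_1$. On this event, for all thresholds at once, the empirical rate of group $a$ is within $\mathcal O(e_a)$ of the true rate, and the empirical risk is within $\mathcal O(\sqrt{\ell/N})$ of the true risk.

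Both functions $\Xi$ are Lipschitz, with $|x\,\Xi'(x)|\le\min\{1,|x|\}$ almost everywhere. Integrating in $\log|x|$ between $(2a-1)\lambda/m_a$ and $(2a-1)\lambda/\hat P_aw$ gives $|\hat\alpha_a-\alpha_a|\lesssim r_a$ for every $\lambda$. Finally, moving the threshold of group $a$ by $s$ changes the true risk by at most $\pi_aL_as$ and the true rate by at most $L_as/\mu_a$. The triangle inequality completes the proof.
\end{proof}

\section{Details for the Tradeoff Estimation Algorithm}

The estimator \eqref{eq:est} takes as input the soft labels, their groups, $K$ and $\zeta$.
\begin{enumerate}
\item Compute $J$, the coefficients $\gamma_j$ and the sizes $t_j$. Draw $W_1,\dots,W_N$ and $\Gamma_1,\dots,\Gamma_{N+1}$. If $\Gamma_{N+1}\le N/2$, return $0$.
\item For each sign and each group, sort the samples with $w(c_i)>0$ by decreasing $v(c_i)/w(c_i)$.
\item For each $j$, compute $F^\pm_{P^{t_j}}$. By the proof of Lemma \ref{lem:np}, the budget of a group is spent in the sorted order. So its cost is piecewise linear in $p$, with at most one knot per sample, and prefix sums give its values.
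\item Merge the knots to form $\hat F^\pm$. For a given $\delta$, the minimum in \eqref{eq:est} is attained at a knot or an endpoint.
\end{enumerate}
Forming $\hat F^\pm$ takes $\mathcal O(NJ\log(NJ))$ arithmetic operations once the $\gamma_j$ are known. Each value $\hat T(\delta)$ then takes $\mathcal O(NJ)$ more.

\end{document}
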